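\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=25mm]{geometry}

\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Inner approximations of the output-feedback region of attraction
for uncertain polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korda, Henrion and Jones showed that the finite-time region of attraction (ROA) of an
uncontrolled polynomial system can be approximated from inside by semidefinite programming.
We prove that this remains true, controller design included, when the controller sees only a
noisy output of a system with hidden states, unknown constant parameters and bounded
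disturbances. We assume a finite horizon, polynomial data affine in the input and the
disturbance, a polytopic input set, a compact convex semialgebraic disturbance set, and bounded
open semialgebraic constraint and target sets. Each level of the hierarchy is one semidefinite
program. It returns a polynomial sublevel set and a finite-dimensional controller certified on
that set. The sets converge in volume to the largest ROA attainable by sampled causal output
feedback of any form. All initial data that can be handled with robustness margin $\eps$ are
certified with $O(1/\eps)$ controller states, at a relaxation order polynomial in $1/\eps$.
The program then has size $\exp O(\eps^{-1}\log\eps^{-1})$. No algorithm polynomial in $1/\eps$
and in the input length exists, even for three states, unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

For a control system with state constraints and a target set, the region of attraction (ROA)
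collects the initial conditions from which some controller brings the state into the target at
the final time while respecting the constraints. This set depends on what the controller knows.
Here it knows only a prior description of the initial state and the past of a noisy output.
It may therefore have to spend part of its time and authority on finding out where the state is,
or which system it is driving.

In~\cite{hk} the ROA of a polynomial control system was characterized by a linear program (LP)
on occupation measures, whose relaxations give \emph{outer} approximations. In~\cite{khj}
converging \emph{inner} approximations were obtained for uncontrolled systems by working with the
complement of the ROA. Control, constant uncertainty and time-varying disturbances were left
there for future research. Uncertainty without control has since been treated
in~\cite{mohan,xue}. With state feedback, one usually extracts a controller from an outer
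relaxation~\cite{majumdar} or iterates on a nonconvex problem~\cite{yin}. With output feedback,
the exact theory is dynamic programming on an infinite-dimensional information
state~\cite{james}. Worst-case computations rely on finite abstractions and subset
constructions~\cite{reif,mos}, or on sufficient conditions~\cite{manchester,he}.
See~\cite{pomdp} for a moment hierarchy for partially observed Markov decision processes.

In this paper we show that the output-feedback ROA is the limit of inner approximations, each
computed together with its controller by a single linear matrix inequality (LMI) problem
(Theorem~\ref{thm:sets}). The assumptions are listed in Section~\ref{sec:problem}; no
observability, identifiability or separation property is among them. The controller is a bank of
harmonic oscillators, driven by the input and the output, followed by a polynomial switching rule.
The relaxation order needed to certify all initial data of margin $\eps$ is polynomial in
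$1/\eps$ (Theorem~\ref{thm:order}), although the number of variables grows with $1/\eps$.
To our knowledge no convergent convex hierarchy was known for this problem.

The main idea is to attach one certificate to each vertex of the input set and to require that the
\emph{differences} of these certificates do not depend on the hidden state. The information
pattern then becomes a linear constraint. We couple the certificates as in the Lyapunov--Metzler
inequalities of~\cite{gc}. Quadratic certificates with a common block were used in the same way
in~\cite{gcb}, as a sufficient condition for switched linear systems. The coupling amounts to
replacing the control by a random input, a device used in~\cite{wu} for fully observed
discrete-time systems. Our contribution is the proof that, with a filter independent of the
dynamics, these restrictions lose nothing in the limit, together with the degree bound.

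The approach keeps the convexity of~\cite{khj}: it needs neither an initial controller nor an
observer design. The price is the size of the LMIs, which is exponential in $1/\eps$ up to a
logarithmic factor in the exponent. Theorem~\ref{thm:hard} shows that a polynomial-time method
cannot be expected. The results are theoretical, and we report no computations.

\section{Problem statement}\label{sec:problem}

Consider the system
\begin{equation}\label{sys}
\dot x=f(t,x,u,d),\qquad y=h(t,x,d),\qquad x\in\R^n,\quad t\in[0,1],
\end{equation}
where $f$ and $h$ are polynomial, of degree at most $\Delta\ge1$, and affine in the pair $(u,d)$.
The input $u$ takes values in a polytope $U$ with vertices $u_1,\dots,u_m$. The disturbance $d$,
which includes the measurement noise, is a measurable function with values in a compact convex
basic semialgebraic set $D$. Unknown constant parameters are components of $x$ with zero
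derivative, so they may enter nonlinearly. The constraint and target sets are
\[
X:=\{x: g_X(x)>0\},\qquad X_T:=\{x\in X: g_T(x)>0\},
\]
where $g_X$, $g_T$ are vectors of polynomials and $\bar X:=\{x:g_X(x)\ge0\}$ is compact.

At time zero the controller is given a vector $\xi\in\Xi\subset\R^{n_0}$ and knows that
$(\xi,x(0))\in K$. The sets $\Xi$ and $K\subset\Xi\times\bar X$ are compact and basic
semialgebraic. For instance, $x(0)=(\xi,\theta)$ with $\theta$ unknown, or $x(0)$ lies within a
given distance of $\xi$. The sets $X$, $D$ and $K$ are nonempty.

After a scaling we may assume that $\bar X$, $U$, $D$, $\Xi$ lie in Euclidean unit balls and that
$|h|\le1$ on $[0,1]\times\bar X\times D$. We fix a simplex $Y$ in the output space containing the
ball of radius~$2$. A \emph{constant} is a positive number that depends only on the sets above,
their defining polynomials, and a bound on $f$, $h$ and their first derivatives on the cube where
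all variables lie in $[-2,2]$. The notation $O(\cdot)$ refers to such constants.

\subsection{Region of attraction (ROA)}

A \emph{causal law} is a map $\alpha:L^\infty([0,1];Y)\to L^\infty([0,1];U)$ such that, for all $t$,
the restriction of $\alpha(y)$ to $[0,t]$ depends only on that of $y$. The law is \emph{sampled}
if, for some $M$ and $t_j:=j/M$, the input on $[t_j,t_{j+1})$ is a single value determined by the
restriction of $y$ to $[0,t_j]$. A sampled law gives a well-posed closed loop. It may be
discontinuous and may use unlimited memory. The ROA is
\begin{equation}\label{roa}
\begin{aligned}
X_0:=\big\{\xi\in\Xi:\ &\text{some sampled law gives } x(t)\in X\ \ \forall\,t\in[0,1]
\text{ and } x(1)\in X_T\\
&\text{for all } d(\cdot) \text{ and all } x(0) \text{ with } (\xi,x(0))\in K\big\}.
\end{aligned}
\end{equation}
We say that such a law \emph{wins from} $\xi$. If $x(0)=\xi$ and $U$, $D$ are singletons, then
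$X_0$ is the ROA of~\cite{khj}. State feedback is the case $y=x$.

\subsection{Complement ROA}

As in~\cite{khj} we bound the complement $X_0^c:=\Xi\setminus X_0$ from outside. A trajectory
fails exactly when $(t,x(t))$ reaches the compact set
\[
F:=\big([0,1]\times(\bar X\setminus X)\big)\cup\big(\{1\}\times(\bar X\setminus X_T)\big).
\]
The controller cannot see this event, so we express it through the data it does see.
A \emph{record} is a triple $\omega=(\xi,u,y)\in\Xi\times L^\infty([0,1];U\times Y)$. Writing
$s=(u,y)$, we put
\[
\dist(\omega,\omega'):=|\xi-\xi'|+\max_{t\in[0,1]}\Big|\int_0^t(s-s')\Big| .
\]
Since $U\times Y$ is convex and compact, the records form a compact metric space, and convergence
in this metric implies weak-* convergence of $s$.

For $\eps\ge0$ let $\mathcal B_\eps$ be the set of records $(\xi,u,y)$ with the following
property: there are $\bar t\in[0,1]$, a disturbance, and a solution $x:[0,\bar t\,]\to\bar X$
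of~(\ref{sys}) with input $u$ and output $y$ on $[0,\bar t\,]$, such that $(\xi,x(0))\in K$ and
$\dist((\bar t,x(\bar t)),F)\le\eps$. In words, $\mathcal B_0$ consists of the records that can be
explained by a failing trajectory. A sampled law $\alpha$ wins from $\xi$ if and only if
$(\xi,\alpha(y),y)\notin\mathcal B_0$ for every $y$. For $\eps>0$ we define
\[
X_0^\eps:=\Big\{\xi\in\Xi:\ \inf_y\,\dist\big((\xi,\alpha(y),y),\mathcal B_\eps\big)>\eps
\ \text{ for some causal law }\alpha\Big\},
\]
the distance to the empty set being infinite. A law of \emph{margin} $\eps$ thus keeps a clearance
$\eps$ even when the prior and the integrated input and output are perturbed by $\eps$.
The sets $X_0^\eps$ are open in $\Xi$ and increase as $\eps$ decreases. The next lemma shows that
every point of the ROA has a positive margin.

\begin{lemma}\label{lem:margin}
{\rm(a)} If $\xi\in X_0^\eps$ and $M\ge16/\eps^2$, there is a sampled law with $M$ steps and values
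in $\{u_1,\dots,u_m\}$ whose records from $\xi$ are all at distance at least $\eps/2$ from
$\mathcal B_\eps$.\\
{\rm(b)} $X_0=\bigcup_{\eps>0}X_0^\eps$.
\end{lemma}
\begin{proof}
(a) We use extremal aiming~\cite{ks}. Let $\alpha$ be as in the definition of $X_0^\eps$ and put
$e(t):=\int_0^t(\alpha(y)-u)$. On $[t_j,t_{j+1})$ apply a vertex $u$ maximizing $e(t_j)\cdot u$
over $U$. This is a sampled law because $\alpha$ is causal. On that interval
$e(t_j)\cdot(\alpha(y)-u)\le0$, so $|e(t)|^2\le|e(t_j)|^2+4/M^2$. Hence
$|e|\le2/\sqrt M\le\eps/2$ on $[0,1]$.

(b) Part (a) gives $X_0^\eps\subset X_0$. For the converse, first let
$\omega_r\in\mathcal B_{\eps_r}$ with $\omega_r\to\omega$ and $\eps_r\to0$. Extend the
corresponding trajectories and disturbances by constant values after $\bar t_r$. Along a
subsequence the times $\bar t_r$ converge, the trajectories converge uniformly, and the
disturbances converge weakly-* to a function with values in $D$. Since $f$ and $h$ are affine in
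$(u,d)$, the integrated form of~(\ref{sys}) passes to the limit, so $\omega\in\mathcal B_0$.
Thus $\mathcal B_0$ is closed and, by compactness, each of its neighborhoods contains
$\mathcal B_\eps$ for small $\eps$.

Now let a sampled law $\alpha$ with $M$ steps win from $\xi$. Let $u^j\in U$ and
$y^j\in L^\infty([t_j,t_{j+1}];Y)$ denote the pieces of a record $\omega$ on the $j$th interval,
and put
\[
J:=\max_{u^0}\min_{y^0}\cdots\max_{u^{M-1}}\min_{y^{M-1}}\ \min\{1,\dist(\omega,\mathcal B_0)\}.
\]
The payoff is continuous on a product of compact spaces, so all extrema are attained. Answering
$\alpha$ by minimizers produces a record of payoff at most $J$. This record is not in the closed
set $\mathcal B_0$, so $J>0$. The maximizers define a sampled law whose records are at distance at
least $J$ from $\mathcal B_0$. Therefore $\xi\in X_0^\eps$ for small $\eps$.
\end{proof}

\section{Occupation measures}

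In this section we append a filter to the system and describe the joint evolution by a linear
equation on measures.

\paragraph{Notation} The Lebesgue measure on $\Xi$ is $\lambda$, the indicator function of a set
$A$ is $I_A$, and $a^+:=\max\{a,0\}$. Convolution is denoted by $*$. A $C^1$ function on a compact
set is the restriction of a $C^1$ function on the whole space.

\medskip
The \emph{filter of order} $N\ge1$ has the state $z=(\xi,z_0,\dots,z_N)$, where $\xi$ is held
fixed and the complex vectors $z_l$ obey
\begin{equation}\label{filter}
\dot z_l=\mathrm i\,l\,z_l+\frac{s}{l+1},\qquad z_l(0)=0,\qquad s=(u,y).
\end{equation}
In real coordinates this reads $\dot z=\Omega z+Gs$ with $z(0)=z_\xi:=(\xi,0)\in\R^\nu$ and
$\nu=O(N)$. The matrix $\Omega$ is skew-symmetric, $\|\Omega\|\le N$ and $\|G\|\le\sqrt2$.
Fix a constant $R$ with $R\ge1+\sqrt2\max_{U\times Y}|s|$ and $R\ge2\sqrt{n_0}$. Then $|Gs|\le R$,
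and on $[0,1]$ the filter state stays in
\[
Z:=\{z: g_Z(z):=R^2-|z|^2\ge0\}.
\]
Also $z_\xi\in Z$ for all $\xi\in[-2,2]^{n_0}$. The final filter state nearly determines the record.

\begin{lemma}\label{lem:filter}
There is a constant $C_1\ge1$ such that any two records and their filter states satisfy
$\dist(\omega,\omega')\le C_1\big(\sqrt N\,|z(1)-z'(1)|+1/N\big)$.
\end{lemma}
\begin{proof}
Extend $\sigma:=s-s'$ by zero to $[0,2\pi]$. By~(\ref{filter}),
$|\int\sigma(t)e^{\pm\mathrm ilt}dt|=(l+1)|z_l(1)-z'_l(1)|$ for $0\le l\le N$. Let $T$ be the
periodic convolution of $I_{[0,t]}$ with a Jackson kernel, that is, a nonnegative trigonometric
polynomial of degree at most $N$, unit mass and first absolute moment $O(1/N)$. Then
$\|T-I_{[0,t]}\|_{L^1}=O(1/N)$, and the $l$th Fourier coefficient of $T$ is $O(1/(|l|+1))$.
Hence $|\int_0^t\sigma|=O(\sum_l|z_l(1)-z_l'(1)|+1/N)$. We conclude by the Cauchy--Schwarz
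inequality and $|\xi-\xi'|\le|z(1)-z'(1)|$.
\end{proof}

The derivative of a function $v(t,x,z)$ along the system with input $u_i$ is
\[
\mathcal L_iv:=\partial_tv+\nabla_xv\cdot f(t,x,u_i,d)
+\nabla_zv\cdot\big(\Omega z+G(u_i,h(t,x,d))\big).
\]
For a tuple $\mathbf v=(v_1,\dots,v_m)$ we put
\[
\mathcal A_i\mathbf v:=\mathcal L_iv_i+\sum_{j=1}^m(v_j-v_i).
\]
This is the generator of the process in which the input jumps to each other vertex at unit rate.
Suppose that this process starts with input $u_i$ according to a measure $\mu_{0,i}$ on $K$, and
is stopped no later than time $1$ and before it leaves $\bar X$. Let the \emph{occupation measure}
$\mu_i$ give the expected time spent with input $u_i$ in subsets of $S\times Z$, where
\[
S:=[0,1]\times\bar X\times D,
\]
and let $\mu_{T,i}$ be the distribution of $(t,x,z)$ for the paths stopped with input $u_i$.
Dynkin's formula then gives Liouville's equation
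\begin{equation}\label{liouville}
\sum_i\int v_i\,d\mu_{T,i}-\sum_i\int v_i(0,x,z_\xi)\,d\mu_{0,i}
=\sum_i\int\mathcal A_i\mathbf v\,d\mu_i .
\end{equation}
This interpretation is not used in the proofs. What matters is that we impose~(\ref{liouville})
only on the linear space
\[
\mathcal V_N:=\big\{\mathbf v:\ v_i(t,x,z)=v(t,x,z)+c_i(t,z)\ \text{ with } v,c_1,\dots,c_m\in C^1\big\}.
\]
For these tuples the controller can tell which $v_i$ is smallest without knowing $x$.

\section{Primal LP}

We maximize the initial mass that can be carried into $F$, while the distribution of $\xi$ is
dominated by the Lebesgue measure:
\begin{equation}\label{plp}
\begin{array}{rcll}
p_N^*=&\sup&\sum_i\mu_{0,i}(K)\\[1mm]
&\mathrm{s.t.}&\text{equation (\ref{liouville})}&\forall\,\mathbf v\in\mathcal V_N\\[1mm]
&&\sum_i\int w(\xi)\,d\mu_{0,i}+\int w\,d\hat\mu_0=\int w\,d\lambda\quad&\forall\,w\in C(\Xi).
\end{array}
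\end{equation}
The unknowns are nonnegative measures $\mu_{0,i}$ on $K$, $\mu_i$ on $S\times Z$, $\mu_{T,i}$ on
$F\times Z$ and $\hat\mu_0$ on $\Xi$. No controller appears in this problem. Its value nevertheless
identifies the volume of the ROA.

\begin{theorem}\label{thm:primal}
We have $p_N^*\ge\lambda(X_0^c)$ for all $N$, and $p_N^*\to\lambda(X_0^c)$ as $N\to\infty$.
\end{theorem}

The proof goes through the dual problem and is given in Section~\ref{sec:conv}.

\section{Dual LP}

The dual of~(\ref{plp}) is the following problem over $(\mathbf v,w)\in\mathcal V_N\times C(\Xi)$,
with constraints for all $i=1,\dots,m$:
\begin{equation}\label{dlp}
\begin{array}{rcll}
d_N^*=&\inf&\int w\,d\lambda\\
&\mathrm{s.t.}&\mathcal A_i\mathbf v\le0&\text{on }S\times Z\\
&&v_i\ge0&\text{on }F\times Z\\
&&w(\xi)\ge v_i(0,x,z_\xi)+1\quad&\text{on }K\\
&&w\ge0&\text{on }\Xi .
\end{array}
\end{equation}
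A feasible point defines a controller: run the filter~(\ref{filter}) and apply
\begin{equation}\label{law}
u(t)=u_i\ \text{ on }[t_j,t_{j+1}),\qquad
i\in\mathop{\mathrm{argmin}}_{1\le i'\le m}c_{i'}(t_j,z(t_j)).
\end{equation}

\begin{lemma}\label{lem:sound}
Let $(\mathbf v,w)$ be feasible in~(\ref{dlp}). There is $\Gamma>0$ such that the law~(\ref{law})
wins from $\xi$ whenever $w(\xi)<1-\Gamma/M$. In particular $w\ge I_{X_0^c}$ on $\Xi$.
\end{lemma}
\begin{proof}
The functions $c_i$ are $C^1$ and the filter has bounded speed. So there is $\Gamma$ such that
$t\mapsto\sum_{i'}(c_{i'}-c_i)(t,z(t))$ is $\Gamma$-Lipschitz for all $i$ and all records. For the
index chosen at $t_j$ this sum is nonnegative at $t_j$. Thus, as long as $x(t)\in\bar X$, the first
constraint gives $\frac d{dt}v_i(t,x(t),z(t))\le\Gamma/M$ on $[t_j,t_{j+1})$. A change of index at
a sampling time does not increase the active $v_i$. The active value therefore stays at most
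$w(\xi)-1+\Gamma/M<0$, and by the second constraint $(t,x(t))$ never reaches $F$.
\end{proof}

\begin{theorem}\label{thm:gap}
For every $N$ we have $p_N^*=d_N^*$, and the supremum in~(\ref{plp}) is attained.
\end{theorem}
\begin{proof}
For feasible points of the two problems, (\ref{liouville}) gives
$\sum_i\int v_i(0,x,z_\xi)\,d\mu_{0,i}\ge0$. Hence
$\sum_i\mu_{0,i}(K)\le\sum_i\int w\,d\mu_{0,i}\le\int w\,d\lambda$, that is, $p_N^*\le d_N^*$.

The value $d_N^*$ is finite, and $v_i=2-t$, $w=4$ satisfies all the constraints of~(\ref{dlp})
strictly on compact sets. By Lagrange duality under Slater's
condition~\cite[Section~8.6, Theorem~1]{luenberger} and the Riesz theorem, there are nonnegative
measures, one for each constraint, for which the infimum of the Lagrangian over
$\mathcal V_N\times C(\Xi)$ equals $d_N^*$. The Lagrangian is affine, so its linear part vanishes.
This says that the measures are feasible in~(\ref{plp}). Its remaining term is
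$\sum_i\mu_{0,i}(K)$, which thus equals $d_N^*$.
\end{proof}

\section{LMI relaxations}

In this section we replace the inequalities of~(\ref{dlp}) by sum-of-squares (SOS) conditions,
bound the order at which they certify $X_0^\eps$, and deduce convergence.

Write $F$ as a finite union of nonempty compact basic semialgebraic sets $F_l$. Each of the sets
$S$, $F_l$, $K$, $\Xi$ has the form $\Sigma=\{\mathsf x:g_j(\mathsf x)\ge0\ \forall j\}$. We include
among the $g_j$ the polynomials $1$ and $4-|\mathsf x|^2$, and also $t$ and $1-t$ when $t$ is a
variable. Let $\mathcal Q_k(\Sigma)$ and $\mathcal Q_k(\Sigma\times Z)$ be the cones of polynomials
\[
\sum_j\sigma_j(\mathsf x)\,g_j(\mathsf x)\qquad\text{and}\qquad
\sum_j\big(\sigma_j(\mathsf x,z)+\sigma_j'(\mathsf x,z)\,g_Z(z)\big)\,g_j(\mathsf x),
\]
where $\sigma_j,\sigma_j'$ are SOS and all products have degree at most $2k$. The relaxation of
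order $k$ is
\begin{equation}\label{dlmi}
\begin{array}{rcl}
d_{N,k}^*=&\inf&\int w\,d\lambda\\
&\mathrm{s.t.}&-\mathcal A_i\mathbf v\in\mathcal Q_k(S\times Z)\\
&&v_i\in\mathcal Q_k(F_l\times Z)\\
&&w(\xi)-v_i(0,x,z_\xi)-1\in\mathcal Q_k(K)\\
&&w\in\mathcal Q_k(\Xi),
\end{array}
\end{equation}
for all $i$ and $l$. Here $v_i=v+c_i$, and $v(t,x,z)$, $c_i(t,z)$, $w(\xi)$ are polynomials of degree
at most $2k$. Given the Lebesgue moments of $\Xi$, this is a semidefinite program. It is feasible
($\mathbf v=0$, $w=1$), and its feasible points are feasible in~(\ref{dlp}). They remain feasible
when $k$ or $N$ increases, since the old $g_Z$ is the new $g_Z$ plus a sum of squares.
The following is our main result.

\begin{theorem}\label{thm:order}
There is a constant $C\ge2$ such that, for $0<\eps<1/2$, $N\ge C/\eps$ and $k\ge(\Delta/\eps)^C$,
problem~(\ref{dlmi}) has a feasible point with $w\le2\eps$ on $X_0^\eps$ and $w\le1+\eps$ on $\Xi$.
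In particular
\[
d_{N,k}^*\le\lambda(\Xi\setminus X_0^\eps)+2\eps\lambda(\Xi).
\]
\end{theorem}

For the smallest such $N$ and $k$, the program has size $\exp O(\eps^{-1}\log(\Delta/\eps))$.

There are two obstacles. First, the number of variables grows with $1/\eps$, whereas the general
degree bound of~\cite{bm} is exponential in this number. Section~\ref{sec:psatz} removes that
dependence. Second, a random input may follow a given law only with exponentially small
probability, so our certificates have exponentially small slack. We therefore apply degree bounds
only to auxiliary inequalities with large slack, and then raise these to a high power.
The functions $c_i$ come from Section~\ref{sec:game} and the function $v$ from
Section~\ref{sec:hidden}.

We will often integrate elements of a cone $\mathcal Q_k$, depending continuously on a parameter in
a compact set, against a finite nonnegative measure. The result lies in $\mathcal Q_k$, because the
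convex hull of a compact set in finite dimension is compact.

\subsection{A Positivstellensatz for many filter variables}\label{sec:psatz}

We use the following consequence of~\cite[Theorem~1.7]{bm}. For each $\Sigma$ as above there is
$C_\Sigma$ such that a polynomial $P(\mathsf x)$ of degree at most $e\ge1$, with $P\ge\eta>0$ on
$\Sigma$ and $|P|\le1$ on the cube $[-2,2]^{\dim\mathsf x}$, satisfies
\begin{equation}\label{bm}
P\in\mathcal Q_k(\Sigma)\qquad\text{for all }k\ge(2e/\eta)^{C_\Sigma}.
\end{equation}
(If $\dim\mathsf x=1$, add a dummy variable and then set it to zero.) We combine this with the
polynomial kernel method on the sphere~\cite{reznick,ff}.

\begin{lemma}\label{lem:psatz}
There is a constant $C_2$ such that, for every $\nu$, a polynomial $P(\mathsf x,z)$ of degree at most
$e\ge1$, with $P\ge\eta>0$ on $\Sigma\times Z$ and $|P|\le1$ on $[-2,2]^{\dim\mathsf x}\times Z$,
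belongs to $\mathcal Q_k(\Sigma\times Z)$ for all $k\ge(2\nu e/\eta)^{C_2}$.
\end{lemma}
\begin{proof}
Scale $z$ so that $R=1$, and regard $Z$ as the projection of the unit sphere of points
$\zeta=(z,\zeta_0)\in\R^{\nu+1}$. Let $\mathcal P$ be the space of polynomial functions of degree at
most $e$ on the sphere, with the supremum norm. By the Funk--Hecke formula the operator
\[
\mathcal Kp(\zeta):=\frac{\int(1+\zeta\cdot\zeta')^{2r}p(\zeta')\,d\zeta'}
{\int(1+\zeta\cdot\zeta')^{2r}\,d\zeta'}
\]
maps $\mathcal P$ into itself. Under this probability kernel $|\zeta-\zeta'|^2/4$ has the Beta
distribution with parameters $\nu/2$ and $\nu/2+2r$. So the mean of $|\zeta-\zeta'|^2$ is at most
$\nu/r$. Bernstein's inequality on great circles gives
$|p(\zeta)-p(\zeta')|\le2e|\zeta-\zeta'|\,\|p\|$. With $r:=\lceil64\nu e^2/\eta^2\rceil$ we get
$\|\mathcal K-I\|\le\eta/4$. Hence $\mathcal K$ is invertible and
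$\|\mathcal K^{-1}-I\|\le\eta/2$.

Put $\tilde P(\mathsf x,\cdot):=\mathcal K^{-1}P(\mathsf x,\cdot)$. For each $\zeta'$, the polynomial
$\tilde P(\cdot,\zeta')$ has degree at most $e$, is at least $\eta/2$ on $\Sigma$, and is bounded by
$2$ on the cube. So~(\ref{bm}) applies to $\tilde P(\cdot,\zeta')/2$, uniformly in $\zeta'$.
On the sphere $(1+\zeta\cdot\zeta')^r=A_{\zeta'}(z)+\zeta_0B_{\zeta'}(z)$, with polynomials of degree
at most $r$. Averaging the identity $P=\mathcal K\tilde P$ over the two signs of $\zeta_0$ shows that
$P$ is a positive multiple of
\[
\int\big(A_{\zeta'}(z)^2+g_Z(z)B_{\zeta'}(z)^2\big)\,\tilde P(\mathsf x,\zeta')\,d\zeta'
\]
for $z\in Z$, and hence identically. This integral lies in the required cone.
\end{proof}

\subsection{The observed game}\label{sec:game}

From now on fix $\eps\in(0,1/2)$ and put
\[
N:=\lceil4C_1/\eps\rceil,\qquad M:=\lceil16/\eps^2\rceil,\qquad
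\delta:=\frac{\eps}{16C_1\sqrt N},\qquad \ell:=N(2R+2)+R,\qquad\tau:=\frac\delta{2\ell}.
\]
It suffices to prove Theorem~\ref{thm:order} for this $N$. Call a quantity \emph{moderate} if it is
bounded by a constant power of $\Delta/\eps$. Thus $\nu$, $M$, $\ell$, $1/\delta$ and $1/\tau$ are
moderate. Let
\[
\mathcal O:=[-\tau,1+\tau]\times\{z:|z|\le2R+2\},\qquad
\mathcal M_{i,y}:=\partial_t+\big(\Omega z+G(u_i,y)\big)\cdot\nabla_z\quad(y\in Y).
\]
On $\mathcal O$ we have $|\Omega z+G(u_i,y)|\le\ell$. Let $E\subset\mathcal O$ be the open
$\tau$-neighborhood of $\{(0,z_\xi):\xi\in X_0^\eps\}$. Call a point $(t,z)$ with $t\in[0,1]$
\emph{doomed} if $z$ is the filter state at time $t$ of a record that lies in $\mathcal B_\eps$
however its signals are changed after time $t$.

\begin{lemma}\label{lem:game}
There are a compact set $A\subset\mathcal O$, bounded Borel functions $a_1,\dots,a_m\ge0$ on
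$\R^{1+\nu}$ vanishing outside $A$, and a number $\mathsf m\ge1$ with $\log\mathsf m$ moderate, such
that:
\begin{enumerate}
\item[\rm(i)] every doomed point is at distance at least $\tau$ from $A$;
\item[\rm(ii)] $a_i\ge I_E$;
\item[\rm(iii)] for $y\in Y$, in the sense of distributions,
$\mathcal M_{i,y}a_i+\sum_j(a_j-a_i)=\pi_{i,y}-\pi_i^-$, where $\pi_{i,y}$ and $\pi_i^-$ are finite
nonnegative measures on $\mathcal O$ and $\pi_i^-$ is carried by $\{t=1+\tau\}$;
\item[\rm(iv)] $\int a_i\le\mathsf m$ and $\pi_i^-(\mathcal O)\le\mathsf m$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The value function.} Let $\mathcal G$ be the set of final filter states of the records in
$\mathcal B_\eps$, and put
\[
W(1,z):=\min\{\dist(z,\mathcal G),\,R+1-|z|\}.
\]
For $j=M-1,\dots,0$ and $t\in[t_j,t_{j+1})$ define
\[
V_i(t,z):=\inf_{y(\cdot)}W\big(t_{j+1},z(t_{j+1})\big),\qquad W:=\max_iV_i,
\]
where $z(\cdot)$ starts from $z$ at time $t$ and is driven by $u_i$ and a $Y$-valued signal
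$y(\cdot)$. Add two further slabs, numbered $j=-1$ and $j=M$. On $[-\tau,0)$ put
$V_i=W:=W(0,z)+\ell t$, and on $[1,1+\tau]$ put $V_i=W:=W(1,z)+\ell(t-1)$.

The flow of the filter is an isometry. So on each slab of $\mathcal O$ the functions $V_i$ are
$1$-Lipschitz in $z$ and $\ell$-Lipschitz in $t$. At each time $t_0,\dots,t_M$ the left limit of every
$V_i$ equals $W$. Hence $W$ is continuous, and $2\ell$-Lipschitz on $\mathcal O$. Also
$W\le2R+1-|z|$. On each slab $V_i$ is nondecreasing along the flow of $\mathcal M_{i,y}$: on the
inner slabs because it is an infimum over $y(\cdot)$, and on the outer ones by the choice of $\ell$.
Thus $\mathcal M_{i,y}V_i\ge0$ almost everywhere in $\mathcal O$.

Let $A:=\{p\in\mathcal O:W(p)\ge\delta\}$. Every continuation from a doomed point ends in
$\mathcal G$, so $W\le0$ at such a point. This proves (i).

Let $\xi\in X_0^\eps$. By Lemma~\ref{lem:filter}, the law of Lemma~\ref{lem:margin}(a) ensures
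$W(1,z(1))\ge4\delta$ for every $y(\cdot)$. Against this law, $y(\cdot)$ can be chosen interval by
interval so that $W(t_j,z(t_j))$ increases arbitrarily little with $j$. Hence
$W(0,z_\xi)\ge4\delta$, and so $W\ge3\delta$ on $E$.

\emph{Linearization.} We charge a small price $\eta:=\delta/(M+2)$ for switching, as in~\cite{cde}.
On slab $j$ define
\[
W_i:=\max\{V_i,\,W-\eta\}-(M-j)\eta-\delta .
\]
Then $W-2\delta\le W_i\le W-\delta$. At $t_j$ the left limit of $W_i$ is $W-(M-j+1)\eta-\delta$, so
$W_i$ can only jump upwards. Put $\Lambda:=1+\lceil4\ell(2R+1)/\eta^2\rceil$ and
\[
a_i:=e^{m(t+1)}\big(W_i^+/\delta\big)^\Lambda\ \text{ on }\mathcal O,\qquad
a_i:=0\ \text{ elsewhere}.
\]
These functions vanish outside $A$, in particular for $|z|\ge2R+1$, and they satisfy (ii).
Almost everywhere in $\mathcal O$,
\begin{equation}\label{ae}
\mathcal M_{i,y}a_i+\sum_{i'}(a_{i'}-a_i)=\frac{e^{m(t+1)}}{\delta^\Lambda}
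\Big(\Lambda(W_i^+)^{\Lambda-1}\mathcal M_{i,y}W_i+\sum_{i'}(W_{i'}^+)^\Lambda\Big).
\end{equation}
This is nonnegative where $W_i\le0$. It is also nonnegative almost everywhere on
$\{V_i\ge W-\eta\}$, since there $W_i$ and $V_i$ have the same gradient almost everywhere.
At the remaining points choose $i'$ with $V_{i'}=W$. Then $W_{i'}=W_i+\eta$. Since
$0<W_i\le2R+1$ and $|\mathcal M_{i,y}W_i|\le2\ell$, the binomial theorem gives
\[
W_{i'}^\Lambda\ge\binom\Lambda2\eta^2W_i^{\Lambda-2}\ge2\ell\Lambda W_i^{\Lambda-1}
\ge\Lambda W_i^{\Lambda-1}|\mathcal M_{i,y}W_i| .
\]
So~(\ref{ae}) is nonnegative almost everywhere. The singular part of $\mathcal M_{i,y}a_i$ consists
of the jumps of $a_i$ in time. All of them are upwards except the one at $t=1+\tau$, which defines
$\pi_i^-$. This proves (iii). Finally (iv) holds with
$\mathsf m:=3e^{3m}\big((2R+1)/\delta\big)^\Lambda(4R+4)^\nu$.
\end{proof}

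\subsection{The hidden state}\label{sec:hidden}

For a constant $\rho\ge1$ and an even integer $r\ge2$ consider, in dimension $\mathsf d\ge2$, the
polynomials
\[
\kappa(p):=1-|p|^2/\rho^2,\qquad\kappa_r:=\mathsf n_r\kappa^r,
\]
where $\mathsf n_r$ makes $\kappa_r$ a probability density on the ball $|p|\le\rho$. Then $\kappa_r$
is a square, and
\begin{equation}\label{kernel}
\int_{|p|\le\rho}|p|^2\kappa_r(p)\,dp=\frac{\rho^2\mathsf d}{\mathsf d+2r+2},\qquad
\mathsf n_r\le(r\mathsf d)^{\mathsf d}.
\end{equation}
The first formula is a Beta integral. The second holds because $\kappa^r\ge1/2$ on the cube of
half-side $(2r\mathsf d)^{-1/2}$.

Let $Q:=[-2,2]^{1+n}$. We will convolve $\kappa_r$ with functions and measures supported in a ball
whose radius is a constant not depending on $\rho$, and evaluate the result on $Q\times Z$ or
$[-2,2]\times Z$. We fix $\rho$ so large that all the differences of points involved have norm at
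most $\rho$. On those sets the convolution is then an average with respect to the probability
density above, and the values of $\kappa$ that occur lie in $[0,1]$. Put
$\gamma:=\tau^2/(16\rho^2)$, so that
\begin{equation}\label{gap}
|p|\ge\tau/2\quad\Longrightarrow\quad\kappa(p)\le1-4\gamma .
\end{equation}

\begin{lemma}\label{lem:hidden}
There is a polynomial $b(t,x,z)$ of moderate degree, with $1/2\le b\le2$ and $|\nabla b|$ moderate on
$Q\times Z$, such that
\begin{align*}
\mathcal L_ib&\le-\gamma/4&&\text{on }S\times Z,\text{ for all }i,\\
b(t,x,z)&\ge\kappa\big((t,z)-p'\big)+\gamma&&\text{on }F\times Z,\text{ for all }p'\in A,\\
b(0,x,z_\xi)&\le1-3\gamma/2&&\text{on }K .
\end{align*}
\end{lemma}
\begin{proof}
Let $\tilde f$, $\tilde h$ be obtained from $f$, $h$ by projecting $(t,x)$ onto $Q$ and the value of
$h$ onto the unit ball. They are bounded and Lipschitz, and they agree with $f$, $h$ on $S$. For
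$d\in D$ consider the vector fields
\[
\Phi_{i,d}(q):=\big(1,\ \tilde f(t,x,u_i,d),\ \Omega z+G(u_i,\tilde h(t,x,d))\big),\qquad q=(t,x,z).
\]
They are $O(N)$-Lipschitz. Since $\Omega$ is skew-symmetric, there is a constant $L$, independent
of $N$, with $(\Phi_{i,d}(q)-\Phi_{i,d}(q'))\cdot(q-q')\le L|q-q'|^2$.

Let $\mathcal R$ be the set reached from $\{(0,x,z_\xi):(\xi,x)\in K\}$ by finite concatenations of
the forward flows of these fields. It is forward invariant, so $e^{-Lt}\dist(q,\mathcal R)$ is
nonincreasing along each flow. Let $\chi:\R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-1,2]$ and
to $0$ outside $[-2,3]$. For $0<\beta\le e^{-3L}$ put
\[
\varphi(q):=\chi(t)\big(1-e^{-Lt}\dist(q,\mathcal R)/\beta\big)^+ .
\]
This function takes values in $[0,1]$, is $O(1/\beta)$-Lipschitz, and is supported in a ball of
constant radius. Wherever it is differentiable and $-1<t<2$, we have
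$\Phi_{i,d}\cdot\nabla\varphi\ge0$.

We claim that for a suitable $\beta$, with $1/\beta$ moderate,
\begin{equation}\label{sep}
(t,x)\in F,\quad\varphi(t,x,z)>0\quad\Longrightarrow\quad\dist((t,z),A)\ge\tau/2 .
\end{equation}
Indeed, some trajectory in $\mathcal R$ passes within $e^L\beta$ of $(t,x,z)$. Its speed up to time
$2$ is $O(N)$. So its value $(x',z')$ at time $t$ is within $O(N\beta)$ of $(x,z)$, and we choose
$\beta$ to make this at most $\tau/2\le\eps$. If the trajectory stays in $X$ on $[0,t]$, it
solves~(\ref{sys}) and ends within $\eps$ of $F$. Otherwise it solves~(\ref{sys}) until it first
meets $\bar X\setminus X$. In both cases $(t,z')$ is doomed, and Lemma~\ref{lem:game}(i)
gives~(\ref{sep}).

Let $\tilde\varphi:=\varphi*\kappa_{r_1}$ in dimension $1+n+\nu$. This is a polynomial of degree at
most $2r_1$. On $Q\times Z$ it takes values in $[0,1]$ and has gradient $O(1/\beta)$. Let $\varsigma$
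be the mean of $|p|$ under the density $\kappa_{r_1}$. Then
$|\tilde\varphi-\varphi|=O(\varsigma/\beta)$ on $Q\times Z$. On $S\times Z$, the value of
$\mathcal L_i\tilde\varphi$ is the mean of $\Phi_{i,d}(q)\cdot\nabla\varphi(q-p)$. This quantity is at
least $-O(N|p|/\beta)$. For $|p|<1$ this follows by comparison with
$\Phi_{i,d}(q-p)\cdot\nabla\varphi(q-p)\ge0$, and for $|p|\ge1$ from $|\Phi_{i,d}(q)|=O(N)$.
By~(\ref{kernel}), a moderate $r_1$ thus gives
\[
|\tilde\varphi-\varphi|\le1/16\ \text{ on }Q\times Z,\qquad
\mathcal L_i\tilde\varphi\ge-1/16\ \text{ on }S\times Z .
\]

Put $b:=1+\gamma(2-4\tilde\varphi-t/2)$. Then $|b-1|\le3\gamma$ on $Q\times Z$, and the first
inequality holds. The third holds because $\varphi=1$ at the initial points. Now take a point of
$F\times Z$. If $\varphi=0$ there, then $b\ge1+\gamma$, while $\kappa\le1$. If $\varphi>0$, then
$b\ge1-3\gamma$, while $\kappa((t,z)-p')\le1-4\gamma$ by~(\ref{sep}) and~(\ref{gap}). This proves the
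second inequality.
\end{proof}

\subsection{The certificate}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Write $\mathcal Q$ for $\mathcal Q_k$ with some moderate $k$, uniform in the parameters below, and
write $\kappa_{p'}(t,z):=\kappa((t,z)-p')$. Let $y_l$ be the vertices of $Y$ and $\vartheta_l$ the
barycentric coordinates. These are bounded below by a positive constant on the unit ball.
By Lemma~\ref{lem:hidden} and~(\ref{gap}), each polynomial in the following list has moderate
degree, a moderate bound on the relevant cube (times $Z$), and a positive lower bound on its set
whose inverse is moderate. So Lemma~\ref{lem:psatz} and~(\ref{bm}) give
\begin{align}
-b\,\mathcal L_ib\in\mathcal Q(S\times Z),\qquad\vartheta_l(h)&\in\mathcal Q(S\times Z),\label{c1}\\
(1-\gamma)^2-\kappa_{p'}^2&\in\mathcal Q(S\times Z)
&&\text{for }p'\in\mathcal O\cap\{t=1+\tau\},\label{c2}\\
b^2-\kappa_{p'}^2&\in\mathcal Q(F_l\times Z)&&\text{for }p'\in A,\label{c3}\\
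(1-\gamma)^2-b(0,x,z_\xi)^2&\in\mathcal Q(K).\label{c4}
\end{align}
For even $r$ and any polynomials $P_1$, $P_2$,
\[
P_1^r-P_2^r=(P_1^2-P_2^2)\sum_{j=0}^{r/2-1}\big(P_1^jP_2^{r/2-1-j}\big)^2 .
\]
Hence (\ref{c2})--(\ref{c4}) remain true with any moderate even exponent $r$ in place of $2$.
By~(\ref{kernel}) in dimension $1+\nu$, and since $\log\mathsf m$ and $1/\gamma$ are moderate, we can
choose such an $r$ with
\[
e_0:=\mathsf m\,\mathsf n_r(1-\gamma)^r\le\eps/2,\qquad
\int_{\tau\le|p|\le\rho}\kappa_r\le\eps .
\]
Define polynomials of moderate degree by
\[
c_i:=-a_i*\kappa_r,\qquad v:=\mathsf m\,\mathsf n_rb^r+e_0(1-t),\qquad
w(\xi):=1+\eps-(I_E*\kappa_r)(0,z_\xi).
\]
We check the four constraints of~(\ref{dlmi}) in turn.

The kernel is radial and $\Omega$ is skew-symmetric, so convolution with $\kappa_r$ commutes with
$\Omega z\cdot\nabla_z$, and hence with $\mathcal M_{i,y}$. Since $\mathcal M_{i,y}$ is affine in $y$,
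we have $\mathcal L_ic_i=\sum_l\vartheta_l(h)\mathcal M_{i,y_l}c_i$. Lemma~\ref{lem:game}(iii) now
gives the polynomial identity
\[
-\mathcal A_i\mathbf v=r\,\mathsf m\,\mathsf n_rb^{r-2}(-b\,\mathcal L_ib)
+\sum_l\vartheta_l(h)\,(\pi_{i,y_l}*\kappa_r)+(e_0-\pi_i^-*\kappa_r).
\]
The polynomials $b^{r-2}$ and $\pi_{i,y_l}*\kappa_r$ are SOS. So the first two terms are in
$\mathcal Q(S\times Z)$ by~(\ref{c1}). The last term equals
\[
\mathsf n_r\int\big((1-\gamma)^r-\kappa_{p'}^r\big)\,d\pi_i^-(p')
+\big(\mathsf m-\pi_i^-(\mathcal O)\big)\mathsf n_r(1-\gamma)^r,
\]
and it is in the same cone by~(\ref{c2}) and Lemma~\ref{lem:game}(iv).

By~(\ref{c3}) and Lemma~\ref{lem:game}(iv),
\[
v_i=\mathsf n_r\int_Aa_i(p')\big(b^r-\kappa_{p'}^r\big)\,dp'
+\Big(\mathsf m-\int a_i\Big)\mathsf n_rb^r+e_0(1-t)\ \in\ \mathcal Q(F_l\times Z).
\]

At $t=0$ and $z=z_\xi$, Lemma~\ref{lem:game}(ii) and~(\ref{c4}) give
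\[
w-v_i-1=(a_i-I_E)*\kappa_r+\mathsf m\,\mathsf n_r\big((1-\gamma)^r-b^r\big)+(\eps-2e_0)
\ \in\ \mathcal Q(K).
\]

Finally $\eps\le w\le1+\eps$ on $[-2,2]^{n_0}$, so $w\in\mathcal Q(\Xi)$ by~(\ref{bm}). Thus
$(\mathbf v,w)$ is feasible at a moderate order. If $\xi\in X_0^\eps$, then $E$ contains the open ball
of radius $\tau$ around $(0,z_\xi)$, and the choice of $r$ gives $w(\xi)\le2\eps$.
\end{proof}

\subsection{Convergence}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{thm:primal}]
Lemma~\ref{lem:sound} and Theorem~\ref{thm:gap} give
$\lambda(X_0^c)\le d_N^*=p_N^*\le d_{N,k}^*$ for all $k$. By Theorem~\ref{thm:order},
$\limsup_Np_N^*\le\lambda(\Xi\setminus X_0^\eps)+2\eps\lambda(\Xi)$. By Lemma~\ref{lem:margin}(b), the
right side tends to $\lambda(X_0^c)$ as $\eps\to0$.
\end{proof}

Taking $N=k$ leaves a hierarchy with a single parameter. We allow nearly optimal solutions, so
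attainment in~(\ref{dlmi}) is not needed.

\begin{theorem}\label{thm:sets}
Let $(\mathbf v_k,w_k)$ be feasible in~(\ref{dlmi}) with $N=k$, with cost at most $d_{k,k}^*+1/k$, and
let $X_{0k}:=\{\xi\in\Xi:w_k(\xi)<1\}$. Then $X_{0k}\subset X_0$, and the law~(\ref{law}) wins from
each $\xi\in X_{0k}$ for all sufficiently large $M$. As soon as $\eps_k:=\Delta k^{-1/C}<1/2$,
\[
\lambda(X_0\setminus X_{0k})\ \le\ \|w_k-I_{X_0^c}\|_{L^1(\Xi)}\ \le\
\lambda(X_0\setminus X_0^{\eps_k})+2\eps_k\lambda(\Xi)+\frac1k ,
\]
and the right side tends to zero as $k\to\infty$.
\end{theorem}
\begin{proof}
The first two claims and the inequality $w_k\ge I_{X_0^c}$ are Lemma~\ref{lem:sound}. On
$X_0\setminus X_{0k}$ we have $w_k-I_{X_0^c}\ge1$, which gives the left inequality. The norm equals
$\int w_k\,d\lambda-\lambda(X_0^c)$. Since $k=(\Delta/\eps_k)^C\ge C/\eps_k$, Theorem~\ref{thm:order}
gives the right inequality. The limit follows from Lemma~\ref{lem:margin}(b).
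\end{proof}

\section{Examples}

We give two examples that can be analyzed by hand. The first shows what the ROA~(\ref{roa})
captures. The second shows what it costs to compute it.

\subsection{Unknown control direction}

Consider, before scaling, the system
\[
\dot x_1=\theta u,\quad\dot\theta=0,\quad y=x_1+d,\qquad|u|\le1,\quad|d|\le\sigma<1/2,
\]
with $x_1(0)=\xi$ known and $\theta\in\{-1,1\}$ unknown. The target is $|x_1(1)|<a$ with $0<a<1$.
We take $\Xi=[-2,2]$ and a constraint set too large to be left. Then
\[
X_0=\{\xi:|\xi|<a+1-2\sigma\}.
\]
Indeed, the output $y\equiv\xi$ is consistent with both signs as long as $|\int_0^tu|\le\sigma$.
If this integral never reaches $\sigma$ in modulus, one sign gives $|x_1(1)|\ge|\xi|$. Otherwise it
does so first at a time at least $\sigma$. For one sign $|x_1|=|\xi|+\sigma$ at that time, so
$|x_1(1)|\ge|\xi|+2\sigma-1$. Conversely, applying $u=1$ for slightly longer than $\sigma$ reveals
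$\theta$, after which one steers towards the origin.

A controller that knows $\theta$ achieves the radius $a+1$. Treating $\theta$ as a time-varying
disturbance leaves only the radius $a$. By Theorem~\ref{thm:sets} the LMI hierarchy converges in
volume to the set in between. Its controllers must therefore probe the system when $|\xi|\ge a$,
although nothing in~(\ref{dlmi}) mentions estimation.

\subsection{One hidden parameter}

\begin{theorem}\label{thm:hard}
For systems with three states, no disturbance and $y\equiv0$, there is a fixed choice of the sets and
of the bound on $f$ and its first derivatives for which the following problem is NP-hard. Given the
dense list of rational coefficients of $f$, and $1/\eps$ in unary, distinguish $X_0^\eps=\Xi$ from
$X_0=\emptyset$.
\end{theorem}
\begin{proof}
Let $X$ be the open unit ball, $g_T=x_3$, $U=[-1,1]$, $\Xi=[0,1]$ and
$K=\Xi\times\{x:x_1=x_3=0,\ 0\le x_2\le1/2\}$. Take a 3-SAT formula with $J$ variables and $J$ clauses.
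Put $\sigma:=1/(4J+4)$, $\bar t_j:=j/(J+1)$ and $\Theta(a):=\min\{1,a^+/\sigma\}$. Let $\psi_j$ be the
triangular probability density of half-width $\sigma/10$ centered at $\bar t_j$. Let
$\chi_1,\dots,\chi_J$ be the piecewise linear partition of unity with $\chi_l(l/(2J))=1$. Define
\[
P_0(t,x_1,x_2):=\sum_{l=1}^J\chi_l(x_2)\sum_{(j,\pm)\in\text{clause }l}\psi_j(t)\,\Theta(\pm x_1)-\frac12 .
\]
The size and the Lipschitz constant of $P_0$ are polynomial in $J$. So one can compute in polynomial
time a Bernstein polynomial $P$ with $|P-P_0|\le1/20$ on $[-2,2]^3$. Choose $\eta\le1$, with $1/\eta$ an
integer polynomial in $J$, so that $\eta P$ and its first derivatives are bounded by $1/2$ on this cube.
The system is
\[
\dot x_1=u/2,\qquad\dot x_2=0,\qquad\dot x_3=\eta P(t,x_1,x_2).
\]
All its trajectories satisfy $|x|\le\sqrt3/2$. On the support of $\psi_j$, the value
$\Theta(\pm x_1(t))$ differs from $\Theta(\pm x_1(\bar t_j))$ by at most $1/20$.

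Suppose that the formula is unsatisfiable. Since $y\equiv0$, any law applies the same input for all
$x_2$. The signs of $x_1(\bar t_j)$ define an assignment, which violates some clause $l$. For
$x_2=l/(2J)$ we get $x_3(1)\le\eta(3/20-1/2+1/20)<0$. Hence $X_0=\emptyset$.

Suppose that the formula is satisfiable. Some input gives $x_1(\bar t_j)=\pm\sigma$ according to a
satisfying assignment. Then $x_3(1)\ge\eta(19/20-1/2-1/20)=2\eta/5$ for all $x_2$. Let $\eps:=\eta/10$.
Changing the record by at most $2\eps$ changes $x_1$ by at most $\eps$ and $x_3$ by at most $\eps/2$.
So $x_3(t)\ge3\eps$ for $t\ge1-\eps$. Since also $1-\sqrt3/2>\eps$, the changed record is not in
$\mathcal B_\eps$. Hence $X_0^\eps=\Xi$.
\end{proof}

\section{Conclusion}

For finite-horizon polynomial systems affine in a polytopic input and a convex disturbance, the
largest ROA attainable by sampled output feedback is the limit in volume of certified inner
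approximations. Each comes, with its controller, from one semidefinite program. The relaxation order
is polynomial in the inverse margin.

The bounds do not make the method practical at high accuracy. The exponent $C$ is large and depends
on the sets, and the size of the program grows exponentially. The rate in volume also involves
$\lambda(X_0\setminus X_0^\eps)$, for which we give no general estimate.

The proof of Lemma~\ref{lem:sound} applies to any polynomial filter whose state stays in a known
ball. Filters adapted to the plant may therefore give useful certificates with few variables.
Whether the convergence result extends to infinite horizons, or to several controllers with different
measurements, is left open.

\end{document}
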